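# Convergence and Its Limits for Büchi Specifications on Stochastic Systems with Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Büchi specifications for discrete-time systems with a bounded working region, finitely many inputs, continuous dynamics, and bounded additive noise that has a density. Abstraction methods give bounds on the winning region and the optimal probability of such a system. We ask whether any algorithm can converge to these objects.

We show that one value iteration separates two notions of winning. Its iterates tend to zero exactly where the optimal probability is one. They do so exponentially fast exactly where some policy wins almost surely. This yields an algorithm that converges to the optimal probability and to the winning region for every effectively described system that has optimal policies. No robustness or genericity condition is needed.

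We prove matching lower bounds for planar systems with quadratic dynamics, uniform noise on the unit square, and a working region made of finitely many rectangles. Almost sure winning is $\Sigma^0_2$-complete, and having optimal probability one is $\Pi^0_2$-complete. Hence no algorithm converges on all these systems, even without any guarantee on its intermediate outputs. On the subclass with stationary optimal policies, no convergent algorithm can always return lower bounds, or always return upper bounds. In contrast, the almost sure winning region of a one-dimensional semialgebraic system can be computed exactly.

## 1 Introduction

A controller for a stochastic system is often required to stay in a working region and to return to a target infinitely often. For finite Markov decision processes, this Büchi problem is solved by a graph search followed by a linear program. For continuous states, one solves a sequence of finite problems and hopes that the answers approach the true one.

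Majumdar, Mallik, and Soudjani [15] gave a symbolic method that approximates the winning region from below and from above. They assume that a stationary optimal policy exists, and they leave open which conditions make the approximations converge. The underlying question does not depend on their abstraction: can the winning region and the optimal probability be computed in the limit at all? We answer it for the additive-noise model on which their method is implemented. Throughout, the working region and the noise are bounded, the noise has a density, the dynamics are continuous, and the input set is finite.

Our first contribution is a characterization of winning. Let $N_n$ count the visits to the target in $n$ steps, and let $G_n(s)$ be the least expected value of $2^{-N_n}$ from the state $s$. The optimal probability is one if and only if $G_n(s)\to0$. An almost surely winning policy exists if and only if the decay is exponential. For effectively described systems, the two properties are therefore in $\Pi^0_2$ and $\Sigma^0_2$, respectively. Without noise the problem is not arithmetical, since piecewise affine maps simulate Turing machines [13] and recurrence of nondeterministic machines is $\Sigma^1_1$-hard [11].

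When optimal policies exist, the two properties coincide, and we obtain a convergent algorithm. Thus the assumption already made in [15] suffices for convergence. The algorithm approximates probabilities and regions; it does not output a controller. It extends to parity specifications that admit a stationary optimal policy.

Our second contribution shows that these results cannot be improved, already for quadratic systems in the plane with a fixed uniform noise. The two winning problems are complete for their classes, so no algorithm converges on all such systems. Under the assumption of [15], every $\Delta^0_2$ problem still reduces to the Büchi problem. That assumption therefore cannot make any sound scheme converge, whatever abstraction and refinement it uses. The main difficulty is that the noise erases the digits of the state at every step. We carry out the computation at a corner of the noise support, where it determines a tiny risk of failure. The Büchi condition then magnifies the comparison of this risk with a tiny chance of progress into the difference between probabilities zero and one.

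Finally, we show that dimension two is the threshold for almost sure winning. For semialgebraic systems on the line, the almost sure winning region is semialgebraic and exactly computable.

Tkachev et al. [20] studied fixed point characterizations of repeated reachability. Sound bounds for $\omega$-regular specifications are given in [7, 14]. Meng and Liu [16] prove completeness up to a perturbation of the system, and Gracia and Lahijanian [9] prove convergence for finite horizons. Nazeri et al. [17] solve fair reach-avoid games by a nested fixed point on the continuous space, under regularity and finite-convergence conditions. Our certificates in Sec. 4.2 follow the same pattern, which comes from [6, 15]. The distinction between almost sure and limit-sure winning is also from the theory of concurrent games [6]. Discounting at visits to the target was used for finite models by Hahn et al. [10].

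Noise and robustness are known to make several other problems computable [2, 5, 8]. The second level of the arithmetical hierarchy appears for Turing machines with vanishing noise [3] and for probabilistic programs [12]. Both models have unbounded discrete storage. Here the state is bounded, and every coordinate receives noise of fixed size at every step. Our reduction uses the weighted automaton technique of Almagor, Boker, and Kupferman [1] to check runs of counter machines.

## 2 Stochastic Systems

### 2.1 Preliminaries

A predicate is in $\Sigma^0_2$ if it has the form $\exists i\,\forall j\,R$ with $R$ decidable. It is in $\Pi^0_2$ if its negation is in $\Sigma^0_2$, and in $\Delta^0_2$ if it is in both classes. We use the following facts [18].

- Finiteness of a computably enumerable set, given by an index, is $\Sigma^0_2$-complete. Infiniteness is $\Pi^0_2$-complete.
- A predicate is in $\Delta^0_2$ if and only if some computable sequence of guesses is eventually correct on every input (Shoenfield's limit lemma).

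We also use two theorems of Lévy [21]. For a filtration $(\mathcal F_k)$ and $E\in\mathcal F_\infty$, we have $\mathbb P(E\mid\mathcal F_k)\to\mathbf 1_E$ almost surely (a.s.). For $E_k\in\mathcal F_{k+1}$, infinitely many $E_k$ occur a.s. on the event $\sum_k\mathbb P(E_k\mid\mathcal F_k)=\infty$.

### 2.2 Systems with additive noise

A *system* is a tuple $(X,U,f,p)$. The working region $X\subset\mathbb R^d$ is a bounded Borel set, and the input set $U$ is finite. Each map $f(\cdot,u):\mathbb R^d\to\mathbb R^d$ is continuous, and $p$ is a probability density with bounded support. The state evolves by
$$s_{k+1}=f(s_k,u_k)+w_k,$$
where the $w_k$ are independent with density $p$. A state outside $X$ is replaced by an absorbing sink $\phi$. We call this a *crash*.

A *policy* chooses inputs by universally measurable kernels that may depend on the whole history [4]. A *stationary* policy is a universally measurable map $X\to U$. We write $\mathbb P_s^\pi$ and $\mathbb E_s^\pi$ for probability and expectation under the policy $\pi$ from $s$.

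Let $P_z$ be the law of $z+w_0$, and let $P_zg$ be the integral of $g$, where points outside $X$ are read as $\phi$. Along a path we write $z_k=f(s_k,u_k)$. The density has two consequences.

**(F1)** The functions $z\mapsto P_zg$, for measurable $0\le g\le1$, have a common modulus of continuity, because translation is continuous in $L^1$. The functions $\max_uP_{f(s,u)}g$ and $\min_uP_{f(s,u)}g$ of $s\in X$ also have a common modulus. Since $X$ is bounded, a pointwise convergent sequence of them converges uniformly.

**(F2)** If measurable sets $A_j\subseteq X$ decrease to $\emptyset$, then $\sup_zP_z(A_j)\to0$. Indeed, their volumes tend to zero and $p$ is integrable.

## 3 Problem Definition

**Büchi specification.** Fix a Borel target $B\subseteq X$. A path satisfies $\square\lozenge B$ if it visits $B$ infinitely often. Put $V(s)=\sup_\pi\mathbb P_s^\pi(\square\lozenge B)$, and define
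$$W^*=\{s\in X\mid V(s)=1\},\qquad W^{\rm as}=\{s\in X\mid\exists\pi:\ \mathbb P^\pi_s(\square\lozenge B)=1\}.$$
The set $W^*$ is the maximal winning region of [15]. That paper works under the following assumption. We impose it only where we say so.

**Assumption 1.** Some stationary policy attains $V(s)$ for all $s\in X$.

If every state has an optimal policy, stationary or not, then $W^*=W^{\rm as}$. In general the two sets differ.

**Example 1.** Let $X=[0,1]\cup[2,3]$, $B=[2,3]$, $f(s,0)=0$, and $f(s,1)=s+2$, with uniform noise on $[0,1]$. From $s\in[0,1]$, input $1$ crashes with probability $s$ and otherwise reaches $B$. A policy can wait for $s\le\varepsilon2^{-j}$ before its $j$th attempt, so $W^*=X$. Every return to $B$ carries a positive risk, so $W^{\rm as}=\emptyset$. ∎

An *effective description* of a system and target consists of a rational box containing $X$ and programs for two tasks. The first is to evaluate $f$ to any precision, with a modulus of continuity on the box. The second is to approximate $\mathbf 1_X$, $\mathbf 1_B$, and $p$ in $L^1$, to any precision, by rational step functions. Examples include polynomial and trigonometric dynamics with rational coefficients, finite unions of rational boxes, and uniform noise on a rational box.

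**Problem 1 (Convergent approximation).** From an effective description, compute rational step functions $V_k$ that converge to $V$, and sets $W_k$ that converge to $W^*$. Each $W_k$ is a finite union of rational boxes, intersected with $X$.

Sets converge *pointwise* if their indicator functions do. They converge *in volume* if the volume of the symmetric difference tends to zero.

Let $N_n=\#\{1\le k\le n\mid s_k\in B\}$. For $\lambda\in(0,1)$, put $G^\lambda_n(s)=\inf_\pi\mathbb E^\pi_s[\lambda^{N_n}]$. Dynamic programming gives $G_0^\lambda=1$, $G_n^\lambda(\phi)=1$, and
$$G^\lambda_{n+1}(s)=\min_{u\in U}P_{f(s,u)}\big(\lambda^{\mathbf 1_B}G^\lambda_n\big).\tag{1}$$
We write $G_n$ for $G_n^{1/2}$.

**Theorem 1.** *For every system and target, the following hold.*

*(a) A state $s$ is in $W^*$ if and only if $G_n(s)\to0$.*

*(b) There are a Borel stationary policy $\mathcal C$ and constants $L$ and $\rho<1$ such that $G_n(s)\le\mathbb E^{\mathcal C}_s[2^{-N_n}]\le L\rho^n$ for all $s\in W^{\rm as}$ and all $n$. If $s\notin W^{\rm as}$, then $G_n(s)^{1/n}\to1$.*

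*(c) Given an effective description and a rational $s\in X$, membership in $W^*$ is in $\Pi^0_2$, and membership in $W^{\rm as}$ is in $\Sigma^0_2$.*

**Theorem 2.** *One algorithm solves Problem 1 for all effectively described systems with $W^*=W^{\rm as}$, and in particular under Assumption 1. On these systems, $V_k\to V$ uniformly, $W^*\subseteq W_k$ for all large $k$, and $W_k\to W^*$ pointwise and in volume.*

For the lower bounds, let $\mathcal P$ be the class of planar systems with the following properties.

- Each $f(\cdot,u)$ is a polynomial map of degree at most two with rational coefficients.
- The noise is uniform on $[0,1]^2$.
- $X$ is a finite union of disjoint closed rational rectangles, and $B$ is one of them.

The numbers of inputs and rectangles are part of the instance.

**Theorem 3.** *In each case below there is a computable map from integers $e$ to systems in $\mathcal P$ with the stated properties.*

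*(a) Let $A\in\Sigma^0_2$. If $e\in A$ then $B\subseteq W^{\rm as}$, and otherwise $W^{\rm as}=\emptyset$.*

*(b) Let $A\in\Pi^0_2$. If $e\in A$ then $B\subseteq W^*$, and otherwise $V\equiv0$.*

*(c) Let $A\in\Delta^0_2$. The system satisfies Assumption 1. If $e\in A$ then $B\subseteq W^{\rm as}$, and otherwise $V\equiv0$.*

*In particular, on $\mathcal P$, membership in $W^{\rm as}$ is $\Sigma^0_2$-complete and membership in $W^*$ is $\Pi^0_2$-complete.*

**Corollary 1.** *No algorithm converges pointwise to $V$ on all systems of $\mathcal P$. None converges to $W^*$ on all of them, and none to $W^{\rm as}$, either pointwise or in volume. On the subclass satisfying Assumption 1, no algorithm converging to $V$ or to $W^*$ returns only under-approximations, or only over-approximations.*

*Proof.* Fix a rational $s\in B$. For a convergent algorithm, one of the tests
$$V_k(s)>\tfrac12,\qquad s\in W_k,\qquad \operatorname{vol}(W_k\cap B)>\tfrac12\operatorname{vol}(B)$$
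eventually decides $e\in A$ correctly in (a) or (b). By the limit lemma, a $\Sigma^0_2$-complete or $\Pi^0_2$-complete set would be in $\Delta^0_2$, which is false.

Now use (c). With under-approximations, $e\in A$ if and only if the test succeeds for some $k$. With over-approximations, $e\notin A$ if and only if it fails for some $k$. Taking $A$ to be the complement of the halting set, respectively the halting set, gives a contradiction. ∎

**Theorem 4.** *Let $d=1$. Suppose $X$, $B$, the maps $f(\cdot,u)$, and the set $\{p>0\}$ are semialgebraic, given by formulas with rational coefficients. Then $W^{\rm as}$ is semialgebraic, and a formula for it is computable.*

**A solution outline.** Sec. 4 analyzes the iteration (1) and proves Theorems 1 and 2. Sec. 5 builds a planar system from a counter machine and derives all three parts of Theorem 3 from it. Sec. 6 proves Theorem 4.

## 4 A Convergent Value Iteration

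### 4.1 The optimal probability

**Proposition 1.** *There are functions $r_j$ that decrease uniformly on $X$ to $V$ and satisfy $\mathbb P^\pi_s(N_\infty\ge j)\le r_j(s)$ for all $\pi$. The function $V$ is continuous on $X$, and $V(s)=\max_uP_{f(s,u)}V$.*

*Proof.* For Borel $g:X\to[0,1]$, put $R_0g=0$ and
$$R_{n+1}g(s)=\max_uP_{f(s,u)}\big(\mathbf 1_Bg+\mathbf 1_{X\setminus B}R_ng\big),\qquad Rg=\sup_nR_ng.$$
Let $\tau$ be the first positive time in $B$. Then $R_ng$ is the largest expected value of $\mathbf 1_{\{\tau\le n\}}g(s_\tau)$. The operator $R$ is monotone and nonexpansive in the supremum norm. By monotone convergence, $Rg$ satisfies the displayed recursion with $Rg$ on both sides.

Put $r_j=R^j1$. Conditioning at $\tau$ gives the bound on $\mathbb P^\pi_s(N_\infty\ge j)$ by induction. So the $r_j$ decrease to a limit $r\ge V$. The convergence is uniform by (F1). Hence $r$ is continuous and $Rr=r$, which gives $r(s)=\max_uP_{f(s,u)}r$ with $r(\phi)=0$.

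To prove $V\ge r$, fix $\varepsilon>0$ and play in stages. If stage $j\ge1$ starts at $s$, take the least $n$ with $R_nr(s)\ge r(s)-\varepsilon2^{-j}$, and use the maximizing inputs for $R_nr$. The stage is completed if $B$ is visited within $n$ steps, and the next stage starts at that visit.

Consider the value of $r$ at the end of stage $j$, counted as zero if the stage is not completed. By induction its expectation is at least $r(s_0)-\varepsilon$. So all stages are completed with probability at least $r(s_0)-\varepsilon$. ∎

It follows that, for all $n$ and $j$,
$$G_n^\lambda\ge\lambda^j(1-r_j).\tag{2}$$
Thus $G_n(s)\to0$ implies $V(s)=1$. Conversely, dominated convergence for each policy gives $\lim_nG_n\le1-V$. This proves Theorem 1(a).

**Proposition 2.** *Let $g:X\cup\{\phi\}\to[0,1]$ be universally measurable. Under any policy, almost every path that stays in $X$ and has $P_{z_k}g\to1$ visits $\{g=1\}$. In particular, for every $\pi$,*
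$$\mathbb P^\pi_s(\square\lozenge B)\le\mathbb P^\pi_s(\lozenge W^*).\tag{3}$$

*Proof.* On such a path the sequence $z_k$ is bounded. By (F1), each of its limit points $z$ has $P_zg=1$, so $P_z\{g=1\}=1$. Applying (F1) again gives $P_{z_k}\{g=1\}\to1$. Lévy's second theorem proves the first claim.

The conditional probability of $\square\lozenge B$ given $s_0,u_0,\dots,s_k,u_k$ is at most $P_{z_k}V$. It tends to one on almost every winning path. Taking $g=V$ proves (3). ∎

### 4.2 Certificates of almost sure winning

For Borel sets $Z,A\subseteq\mathbb R^d$, define
$$\mathrm{Pre}(Z)=\{s\in X\mid\exists u:\ f(s,u)\in Z\},\qquad\mathrm{Pos}(A)=\{z\mid P_z(A)>0\}.$$
Put $A_0=B\cap\mathrm{Pre}(Z)$ and $A_{j+1}=A_0\cup\mathrm{Pre}(Z\cap\mathrm{Pos}(A_j))$. These Borel sets increase. Their union $\mathcal A(Z)$ satisfies
$$\mathcal A(Z)=(B\cap\mathrm{Pre}(Z))\cup\mathrm{Pre}\big(Z\cap\mathrm{Pos}(\mathcal A(Z))\big).\tag{4}$$
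We will use the following consequence of (4).

**(T)** If $s\in\mathrm{Pre}(Z)\setminus\mathcal A(Z)$, then $s\notin B$, and $P_{f(s,u)}(\mathcal A(Z))=0$ whenever $f(s,u)\in Z$.

**Definition 1.** A Borel set $Z$ is a *certificate* if $P_z(\mathcal A(Z))=1$ for every $z\in Z$.

**Proposition 3.** *For each certificate $Z$, there are a Borel stationary policy $\mathcal C$ and constants $L$ and $\rho<1$ with $\mathbb E_s^{\mathcal C}[2^{-N_n}]\le L\rho^n$ on $\mathrm{Pre}(Z)$. In particular, $\mathrm{Pre}(Z)\subseteq W^{\rm as}$.*

*Proof.* Let $Y=\mathrm{Pre}(Z)$. Every $s\in Y$ has an input with $f(s,u)\in Z\cap\mathrm{Pos}(A_j)$ for some $j$. Let $\mathcal C(s)$ be the first input achieving the least such $j$. Under $\mathcal C$, paths from $Y$ stay in $Y$ a.s. By induction on $j$, the target is reached with positive probability from each state of $A_j$, and hence from each state of $Y$.

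Let $Y_j$ consist of the states of $Y$ from which $B$ is visited by time $j$ with probability at least $1/j$. These sets increase to $Y$. By (F2), some $j$ has $P_z(Y\setminus Y_j)\le\frac12$ for all $z$. From every state of $Y$, the target is then visited at one of the times $1,\dots,j+1$ with probability at least $1/(2j)$. The Markov property gives $\mathbb E_s^{\mathcal C}[2^{-N_{i(j+1)}}]\le(1-\frac1{4j})^i$ for all $i$. ∎

**Proposition 4.** *The set $Z^{\rm as}=\{z\mid P_z(W^{\rm as})=1\}$ is a certificate, and $W^{\rm as}=\mathrm{Pre}(Z^{\rm as})$.*

*Proof.* Let $Z_0$ be the set of $z$ for which some policy wins a.s. from the initial distribution $P_z$. Let $Z$ be its closure. If a policy wins a.s., then so do almost all of its continuations, and therefore every $z_k$ lies in $Z$ a.s. This shows $W^{\rm as}\subseteq\mathrm{Pre}(Z)$.

Take $z\in Z_0$ and a policy that wins a.s. from $P_z$. By (T), almost every path starting outside $\mathcal A(Z)$ stays outside $\mathcal A(Z)\cup B$. So $P_z(\mathcal A(Z))=1$. By (F1) this extends to all $z\in Z$, and $Z$ is a certificate.

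Proposition 3 now gives $W^{\rm as}=\mathrm{Pre}(Z)$, with one policy winning from all these states. Hence $Z\subseteq Z^{\rm as}\subseteq Z_0\subseteq Z$. ∎

### 4.3 Exponential decay implies almost sure winning

The policies attaining $G_n$ depend on $n$, and each of them may risk a crash. The next argument extracts a certificate from the decay rate alone.

**Proposition 5.** *If $\liminf_nG_n(s)^{1/n}<1$, then $s\in W^{\rm as}$.*

*Proof.* Put $Q_0=1$ and $Q_{n+1}(z)=P_z(2^{-\mathbf 1_B}G_n)$, so that $G_n(s)=\min_uQ_n(f(s,u))$. Define the Borel set
$$Z=\{z\mid\liminf_nQ_n(z)^{1/n}<1\}.$$
Since $U$ is finite, the hypothesis on $s$ is equivalent to $s\in\mathrm{Pre}(Z)$. By Proposition 3, it suffices to show that $Z$ is a certificate.

*Invariance.* Let $z\in Z$. For some $\theta\in(0,1)$, we have $P_zG_n\le\theta^{2n}$ for all $n$ in an infinite set $I$. Markov's inequality gives $P_z\{G_n\ge\theta^n\}\le\theta^n$ for $n\in I$. By the Borel–Cantelli lemma, $P_z$-almost every state has $G_n<\theta^n$ for all large $n\in I$. Hence $P_z(\mathrm{Pre}(Z))=1$.

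*Progress.* It remains to show that $T=\mathrm{Pre}(Z)\setminus\mathcal A(Z)$ is empty. By (T) and invariance, $T\cap B=\emptyset$, and
$$s\in T,\ f(s,u)\in Z\quad\Longrightarrow\quad P_{f(s,u)}(T)=1.\tag{5}$$
Fix any $\theta\in(0,1)$. Each $Q_n$ is positive, so every $z\notin Z$ has $\inf_nQ_n(z)\theta^{-n}>0$. Therefore the sets
$$T_\delta=\{s\in T\mid Q_n(f(s,u))\ge\delta\theta^n\text{ for all }n\text{ and all }u\text{ with }f(s,u)\notin Z\}$$
increase to $T$ as $\delta\downarrow0$. By (F2), choose $\delta\in(0,1]$ with $P_z(T\setminus T_\delta)\le1-\theta$ for all $z$.

We claim that $Q_n(z)\ge\delta\theta^n$ whenever $P_z(T)=1$. This holds for $n=0$. Assume it for $n$, and let $s\in T_\delta$. Every input has $Q_n(f(s,u))\ge\delta\theta^n$: use (5) and the induction hypothesis if $f(s,u)\in Z$, and the definition of $T_\delta$ otherwise. So $G_n\ge\delta\theta^n$ on $T_\delta$. Since $T_\delta$ misses $B$, every $z$ with $P_z(T)=1$ satisfies
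$$Q_{n+1}(z)\ge P_z(T_\delta)\,\delta\theta^n\ge\delta\theta^{n+1}.$$

As $\theta$ was arbitrary, no $z$ with $P_z(T)=1$ belongs to $Z$. But every $s\in T$ has an input with $f(s,u)\in Z$, and (5) applies to it. Hence $T=\emptyset$. ∎

Propositions 3–5 prove Theorem 1(b).

### 4.4 The algorithm

Given an effective description, $G_n^\lambda$ can be computed uniformly on $X$ to any precision, for computable $\lambda$. To see this, note that the right side of (1) makes sense for every $s$ in the box containing $X$. For a step function in place of $G^\lambda_n$, it can be evaluated to any precision: first replace $p$ by a step function, and then replace $X$ and $B$. The modulus in (F1) has a computable bound, so a fine enough grid makes the error of one step as small as desired. The recursion is nonexpansive, so the errors at most add up.

Theorem 1(c) now follows from the equivalences
$$s\in W^*\iff\forall j\ge2\ \exists n:\ G_n(s)<1/j,$$
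$$s\in W^{\rm as}\iff\exists j\ge2\ \forall n:\ G_n(s)\le j(1-1/j)^n,$$
because strict inequalities between computable reals are semidecidable.

**Algorithm 1** (stage $k\ge1$).

1. Let $E_k=G^{\lambda}_{n}$ with $\lambda=2^{-1/k}$ and $n=k^2$.
2. Run (1) on a grid to obtain a rational step function $\widehat E_k$ within $1/k$ of $E_k$ on $X$.
3. Return $V_k=1-\widehat E_k$ and $W_k=\{s\in X\mid\widehat E_k(s)\le2/k\}$.

**Proposition 6.** *For every system and every $s\in X$,*
$$\sup_\pi\mathbb P_s^\pi(\lozenge W^{\rm as})\le\liminf_kV_k(s)\le\limsup_kV_k(s)\le V(s).$$
*Moreover, $W^{\rm as}\subseteq W_k$ for all large $k$, and each $s\notin W^*$ lies in only finitely many $W_k$.*

*Proof.* By (2), $E_k\ge2^{-j/k}(1-r_j)$ for every $j$. So $\liminf_kE_k\ge1-V$. This proves the upper bound and the last claim.

On $W^{\rm as}$, Jensen's inequality and Theorem 1(b) give $\mathbb E_s^{\mathcal C}[2^{-N_n/k}]\le(L\rho^n)^{1/k}$. Thus $E_k\le L^{1/k}\rho^k\le1/k$ on $W^{\rm as}$ for large $k$, and then $W^{\rm as}\subseteq W_k$.

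Finally, follow any policy $\pi$ until $W^{\rm as}$ is reached, and then switch to $\mathcal C$. For $j\le k^2$, this gives
$$E_k(s)\le1-\mathbb P^\pi_s(W^{\rm as}\text{ is reached by time }j)+(L\rho^{k^2-j})^{1/k}.$$
Let $k\to\infty$, and then $j\to\infty$. ∎

*Proof of Theorem 2.* If $W^*=W^{\rm as}$, then (3) and Proposition 6 give $E_k\to1-V$ pointwise. The convergence is uniform by (F1), so $V_k\to V$ uniformly. Proposition 6 also gives the eventual inclusion and the pointwise convergence of $W_k$. Convergence in volume follows because $X$ is bounded. ∎

A *parity specification* is given by a Borel partition $B_0,\dots,B_\ell$ of $X$. It asks that the path never crash and that the largest index visited infinitely often be even.

**Corollary 2.** *Suppose the system and the sets $B_i$ are effectively described, and some stationary policy is optimal for the parity specification from every state. Then the optimal probability, and the set where it equals one, can be approximated with the guarantees of Theorem 2.*

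The proof is in the appendix.

## 5 Lower Bounds in the Plane

### 5.1 Programs

We describe systems of $\mathcal P$ by *programs*. A program has finitely many *locations* $\ell$, each with a rational interval $[\alpha_\ell,\beta_\ell]$ and a rectangle
$$X_\ell=[\alpha_\ell,\beta_\ell+1]\times[-M,M].$$
It also has finitely many *commands*. A command from $\ell$ to $\ell'$ is a rational polynomial map $F=(F_1,F_2)$ of degree at most two. It sends $(x,y)\in X_\ell$ to $F(x,y)+(w_1,w_2)$, where $(w_1,w_2)$ is uniform on $[0,1]^2$. It crashes if this point is outside $X_{\ell'}$.

The interval of $\ell'$ acts as a guard. If $F_1(x,y)$ lies in it and $|F_2(x,y)|\le M-1$, the command cannot crash. If $F_1(x,y)$ is at distance at least $\delta\in(0,1]$ from it, the command crashes with probability at least $\delta$.

In all our commands, $F_2$ has positive degree in $x$, and its leading coefficient as a polynomial in $x$ is a nonzero constant. Such a program is realized in $\mathcal P$ as follows. Translate each $X_\ell$ by a vector $o_\ell$ on the horizontal axis. For each command from $\ell$ to $\ell'$, introduce an input $u$ with
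$$f(s,u)=F(s-o_\ell)+o_{\ell'}.$$
If the $o_\ell$ are far enough apart, this input leads from the rectangle of $\ell$ to no rectangle other than that of $\ell'$. In any other rectangle it has $|F_2|>M+1$, so it crashes surely. Suitable vectors $o_\ell$ are computable from the coefficients.

### 5.2 Counter machines

Fix a deterministic counter machine. It receives an input $m\ge1$ in its first counter, makes at least one transition, and empties all counters before accepting. Let $H$ be the set of accepted inputs.

Name the transitions by the letters $2,\dots,a$, giving separate letters to the two branches of a zero test. The letter $1$ stands for loading one unit of input. The *history* of $m\in H$ is the word $1^m$ followed by the transitions of the accepting run.

A *weighted automaton* over $\Gamma=\{1,\dots,a\}$ has finitely many transitions $(q,c,j,q')$, with letter $c$ and weight $j\in\{-1,0,1\}$. We require at least one transition for each pair $(q,c)$. Let $\mathrm{val}_q(v)$ be the largest total weight of a run from $q$ on the word $v$.

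**Proposition 7.** *One can compute a weighted automaton with a state $q_0$ such that, for nonempty words $v$, $\mathrm{val}_{q_0}(v)=0$ if $v$ is a history, and $\mathrm{val}_{q_0}(v)\ge1$ otherwise.*

This is a variant of the construction in [1], and the proof is in the appendix. We add a separate state $q_*$ with a loop of weight zero for each letter. Put $\mu_{q_*}=\frac12$, and $\mu_q=\frac34$ for all other states.

### 5.3 The construction

Set
$$\gamma=64,\qquad b=\max\{128,\,4(a+1)\},\qquad M=b^3,\qquad t^*=\frac1{b-1}.$$
We use the coordinates $t=x$ and $h=x+y$. We write $\langle t',h'\rangle$ for the map $(t',h'-t')$, which sets these coordinates to $t'$ and $h'$. The noise adds $w_1$ to $t$ and $w_1+w_2$ to $h$. This gives the fact on which the construction rests.

**(N)** If $g$ is 1-Lipschitz, adding the noise preserves the inequality $h\ge g(t)$.

The command *reset* is the map $(0,x/M)$ into the location hub. It never crashes. An *exit* on $t\in I$ is the map $(t,x)$ into a new location with interval $I$, whose only command is reset. An exit on $h\in I$ uses the map $(h,x)$ in the same way. Each automaton state $q$ is a location, called a *reader*. The program is as follows, and $B$ is the rectangle of goal.

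| Location | Interval | Commands |
|---|---|---|
| hub | $[0,0]$ | reset; *try*: $(t^*+x/4-1,\ x/4)$ to fork |
| fork | $[-1,1]$ | exit on $t\in[-1,0]$; *challenge*: $\langle t,0\rangle$ to $q_*$; *accept*: $\langle t,0\rangle$ to entry; *gamble*: $(1-y,\ x)$ to slope |
| entry | $[0,1]$ | exit on $t\in[\frac12,2]$; *square*: $\langle t,h^2/16\rangle$ to $q_0$ |
| reader $q$ | $[0,1]$ | *read*: $\langle bt-c,\ b^2\gamma^jh\rangle$ to $q'$, for each transition $(q,c,j,q')$; exits on $t\in[0,\frac1b]$, on $t\in[\frac{a+1}b,\mu_q-\frac1{32}]$, on $t\in[\mu_q+\frac1{32},2]$, and on $h\in[\frac1{32},M+2]$ |
| slope | $[-3,0]$ | reset; *step*: $(x-x^2,\ x)$ to slope; *finish*: $(2x+2,\ x)$ to goal |
| goal | $[-4,0]$ | reset |

The condition on $F_2$ holds for every command. For read, it holds because $b^2\gamma^j\ne b$.

Intuitively, the base-$b$ digits of $t$ spell a word, and $h$ is a reserve that lets the controller exit once it is large. The noise cannot change $t$ without adding at least as much to the reserve. A reader multiplies the reserve according to the weights of a run that the controller chooses. The reserve falls short only if the word is a history. The slope provides a route to the target with a very small probability of success.

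### 5.4 Reading a word in the presence of noise

Define increasing affine maps by $\psi_\epsilon(t)=t$ for the empty word $\epsilon$, and $\psi_{cv}(t)=\psi_v(bt-c)$. The slope of $\psi_v$ is $b^{|v|}$, and $\psi_1(t^*)=t^*$.

The intervals $\psi_c^{-1}[0,1]$, for $c\in\Gamma$, tile $[\frac1b,\frac{a+1}b]\subseteq[0,\frac14]$. Hence the intervals $S_v=\psi_v^{-1}(\frac14,1)$, for $v\in\Gamma^*$, are pairwise disjoint. For $\mu\in\{\frac12,\frac34\}$, put
$$J^\mu_v=\{t:|\psi_v(t)-\mu|<\tfrac1{16}\}\subseteq S_v.$$
For each reader $q$, define
$$g_q(t)=b^{-2|v|}\,\gamma^{-\mathrm{val}_q(v)}\big(\tfrac1{16}-|\psi_v(t)-\mu_q|\big)\qquad\text{for }t\in J_v^{\mu_q},$$
and $g_q(t)=0$ outside these intervals. This is a supremum of tent functions with slopes at most $(\gamma/b)^{|v|}\le1$. So $g_q$ is 1-Lipschitz.

Call a state *safe* if some policy leads from it to hub a.s. The policies constructed below are Borel. They keep $|F_2|\le M-1$, so only the guards on $F_1$ need attention.

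**Proposition 8.** *A state of reader $q$ with $h\ge g_q(t)$ is safe.*

*Proof.* Take an exit if its condition holds. Otherwise $h<\frac1{32}$. This excludes $|t-\mu_q|\le\frac1{32}$, since $g_q\ge\frac1{32}$ there. As no exit on $t$ applies, $bt-c\in[0,1]$ for some letter $c$.

Suppose $bt-c\in J^{\mu_q}_v$ for some $v$. Read the first transition $(q,c,j,q')$ of a best run on $cv$. Then $g_{q'}(bt-c)=b^2\gamma^jg_q(t)$. If there is no such $v$, read any transition on $c$, and then $g_{q'}(bt-c)=0$.

In both cases the command cannot crash, and by (N) the new state satisfies $h\ge g_{q'}(t)$. Each read gives $h\ge\frac1{32}$ with probability at least $\frac{31}{32}$, so an exit is taken a.s. ∎

**Proposition 9.** *A state of fork with $x\le\frac12$ is safe unless $x-t^*\in[b^{-m-2},b^{-m}]$ for some $m\in H$.*

*Proof.* If $x\le0$, exit. If $x>0$ and $g_{q_*}(x)=0$, challenge, and apply (N) and Proposition 8. In the remaining case, $x\in J^{1/2}_{v'}$ for some word $v'$, and we accept. The new state satisfies $0\le t-x\le h\le2$.

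If $t\ge\frac12$, exit. Otherwise, square. By (N) and Proposition 8, it suffices to prove
$$h^2/16\ge g_{q_0}(t).\tag{6}$$
We may assume $t\in J_v^{3/4}$ for some $v$. Its length $n$ is positive because $t<\frac12$.

The interval $\psi_v^{-1}[\frac9{16},1)$ lies in $S_v\setminus J^{1/2}_v$, so it does not contain $x$. Since $x\le t$ and $\frac{11}{16}<\psi_v(t)<1$, we obtain $h\ge t-x\ge b^{-n}/8$. This proves (6) when $\mathrm{val}_{q_0}(v)\ge1$, because $\gamma=64$. If $v$ is a history, (6) still holds when $t-x\ge b^{-n}$.

Suppose finally that $v$ is the history of some $m\in H$ and $t-x<b^{-n}$. The letter after $1^m$ is at least $2$, and $n\ge m+1$. Therefore
$$1\ge\psi_{1^m}(x)>\frac2b+\frac{11}{16}b^{m-n}-b^{m-n}\ge\frac{27}{16b}\ge t^*+b^{-2}.$$
Since $x-t^*=b^{-m}(\psi_{1^m}(x)-t^*)$, this is the excluded case. ∎

### 5.5 Risk and progress in one round

A *round* starts with try and lasts until the next visit to hub or a crash. Its *level* is $\sigma=x/4\in[0,\frac14]$, where $x$ is the coordinate at hub. The round reaches fork at
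$$x=t^*+\sigma-1+w_1,\qquad y=\sigma+w_2.\tag{7}$$
The round *succeeds* if it visits $B$. It can do so at most once. At most one visit to $B$ occurs outside the rounds.

**Proposition 10.** *Let $m\in H$ have a history of length $n$. Under every policy, a round of level $\sigma\ge b^{-m}$ crashes with probability at least $b^{-54n^2}$.*

*Proof.* Let $v$ be the history. Put $\eta=b^{-3n-3}$ and $x_v=\psi_v^{-1}(\frac12)$. Since $\psi_{1^m}(x_v)\in[\frac2b,\frac14]$, the interval $[x_v,x_v+\eta]$ lies in $[t^*,t^*+b^{-m}]$. By (7), fork is reached with $x$ in this interval and $y\le\frac12$ with probability at least $\eta/4\ge\eta^2$.

Call the following command sequences *regular*:

- challenge, followed by reads of the successive letters of $v$;
- accept and square, followed by reads of the successive letters of $v$.

They have length at most $n+2$. For each regular command, we prescribe that the noise lie in $[0,\eta]^2$, except that for accept we translate this square by $(b^{-n}/4,0)$. Each prescription holds with probability $\eta^2$.

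Assume the commands so far are regular and the noise is as prescribed. We show that every command that does not continue a regular sequence crashes with probability at least $b^{-2}$.

At fork, $x\ge1/b$ and $1-y\ge\frac12$, which handles the exit and gamble. At entry, $t\le\frac14$, which handles the exit. On reaching a reader, with $\mu$ its parameter, we have
$$0\le t-\psi_v^{-1}(\mu)\le3\eta,\qquad0\le h\le b^{-2n}/256+3\eta.$$
Let $v'$ be the suffix that remains after $i$ reads. Then
$$0\le t-\psi_{v'}^{-1}(\mu)\le4\eta b^i\le b^{-2}.$$

Each multiplier $b^2\gamma^j$ lies in $[1,b^3]$. The partial run extends to a run on all of $v$, whose weight is at most zero. So the product of the first $i$ multipliers is at most $b^{2n}$, and
$$h\le\tfrac1{256}+4\eta b^{3i}\le\tfrac1{64}.$$
Thus the exit on $h$ misses its interval by at least $\frac1{64}$.

If $v'$ starts with $c$, then $bt-c\in[\frac1b,\frac34+\frac1b]\subseteq[\frac1b,1-\frac1b]$. Every exit on $t$ then misses its interval by at least $b^{-2}$. Every read of another letter misses $[0,1]$ by at least $1/b$. If $v'$ is empty, then $t\in[\mu,\mu+b^{-2}]$. Every exit on $t$ again misses by at least $b^{-2}$, and every read crashes surely.

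Backward induction on the number of remaining regular commands now bounds the crash probability from below by
$$\eta^2\cdot\eta^{2(n+2)}\cdot b^{-2}\ge\eta^{2n+7}\ge b^{-54n^2}.\qquad∎$$

**Proposition 11.** *A round of level zero cannot succeed. For a round of level $\sigma>0$, the following hold.*

*(a) Under every policy, it succeeds with probability at most $(3/4)^{1/\sigma-2}$.*

*(b) Some policy ends it a.s., succeeds with probability at least*
$$\kappa(\sigma)=(\sigma^2/32)^{2+32/\sigma^2},$$
*and crashes with probability at most $\max\{b^{-m}\mid m\in H,\ b^{-m-2}\le\sigma\}$, where $\max\emptyset=0$.*

*Proof.* Write $\xi=-x$ at slope. This location is entered at most once in the round, with $\xi\le\sigma$. Finish can reach $B$ only if $\xi\ge\frac12$. A step replaces $\xi$ by $\xi'=\xi+\xi^2-w_1$. If $\xi\in[-1,0]$ then $\xi'\le0$, so success is impossible once $\xi\le0$. This settles level zero.

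(a) If $0<\xi<\frac12$, then $\xi'>0$ with probability at most $\frac34$, and in that case $1/\xi'\ge1/\xi-1$. At least $1/\sigma-2$ such steps are needed to reach $\xi\ge\frac12$.

(b) If $y\ge1$ at fork, gamble. Then step while $0<\xi<1$, at most $\lceil32/\sigma^2\rceil$ times. Finish if $\xi\ge1$, and reset otherwise. None of these commands can crash.

With probability at least $(\sigma/2)(\sigma/4)$, slope is entered with $\xi\ge\sigma/4$. From there, each step with $w_1\le\sigma^2/32$ increases $\xi$ by at least $\sigma^2/32$. This gives the bound $\kappa(\sigma)$.

If $y<1$, use Proposition 9 where it applies, and crash otherwise. By (7), $x-t^*$ is uniform on $[\sigma-1,\sigma]$, which gives the bound on the crash probability. ∎

### 5.6 The reductions

**Proposition 12.** *The system constructed above has the following properties.*

*(i) If $H$ is finite, then $B\subseteq W^{\rm as}$ and Assumption 1 holds.*

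*(ii) If $H$ is infinite, then $W^{\rm as}=\emptyset$.*

*(iii) If $H\cap[m,2^{2^m}]=\emptyset$ for infinitely many $m$, then $B\subseteq W^*$.*

*(iv) If $H$ contains all large $m$, with histories of length polynomial in $m$, then $V\equiv0$.*

*Proof.* To *play at scale $m$*, reset until $\sigma\in[b^{-m-3},b^{-m-2}]$, and then play a round as in Proposition 11(b). Since $\kappa$ is increasing, the round succeeds with probability at least $\kappa(b^{-m-3})$. It crashes with probability at most $\max\{b^{-m'}\mid m'\in H,\ m'\ge m\}$.

(i) Play forever at a scale larger than every element of $H$. This wins a.s., so every location with a reset command lies in $W^{\rm as}$.

Every policy reaches $W^{\rm as}\cup\{\phi\}$ a.s., since the only other possibility is an infinite sequence of reads. Indeed, each read gives $t\notin[0,\frac12]$ with probability at least $\frac12$. The system has then crashed, or it will crash on the next read.

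Use the policy of Theorem 1(b) on $W^{\rm as}$, and elsewhere the first input maximizing $P_{f(s,u)}V$. By Proposition 1, $V(s_k)$ is a bounded martingale until $W^{\rm as}\cup\{\phi\}$ is reached. So this stationary policy wins with probability $V(s_0)$.

(ii) A policy that wins a.s. must a.s. start a round of positive level. By Proposition 10, the first such round crashes with positive conditional probability.

(iii) Let $m$ be as in the hypothesis, and play at scale $m$ until the first success. The probability of crashing first is at most
$$b^{-2^{2^m}}\big/\kappa(b^{-m-3}).$$
This tends to zero as $m\to\infty$, because $\log(1/\kappa(b^{-m-3}))=2^{O(m)}$. For the $j$th success, choose a scale that makes it at most $\varepsilon2^{-j}$. The resulting policy wins with probability at least $1-\varepsilon$.

(iv) Let $H$ contain all $m\ge m_0$. For a level $\sigma>0$, take the least $m\ge m_0$ with $b^{-m}\le\sigma$. By Proposition 10, the round crashes with probability at least $b^{-\mathrm{poly}(m)}$. If $m>m_0$, then $1/\sigma>b^{m-1}$, and the round succeeds with probability at most $(3/4)^{b^{m-1}-2}$.

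Hence there is a constant $K$ such that, at every level and under every policy, the success probability of a round is at most $K$ times its crash probability. A path crashes at most once. Summing over the rounds shows that the expected number of successes is at most $K$. So $B$ is visited only finitely often a.s. ∎

*Proof of Theorem 3.* (a) Given an index of a computably enumerable set $D$, construct a counter machine with $H=\{m+1\mid m\in D\}$. Parts (i) and (ii) give a reduction from finiteness of $D$.

(b) Take a counter machine that runs forever and enumerates $D$ without repetition. Call $j$ an *event* if it outputs an element at step $j$. Let
$$H=\{m\ge1\mid\text{no event }j\text{ satisfies }j\le m\le2^{2^j}\}.$$
A counter machine recognizes $H$ in time polynomial in $m$. It simulates $m$ steps and accepts if there is no event. Otherwise it takes the last event $j$ and tests $2^{2^j}<m$ by repeated squaring, stopping once $m$ is reached.

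If $D$ is infinite, (iii) applies. If $D$ is finite, (iv) applies. This is a reduction from infiniteness of $D$.

(c) By the limit lemma, there is a counter machine, computable from $e$, that outputs an eventually correct sequence of guesses for "$e\in A$". Let $m\in H$ unless the last guess made within $m$ steps is "yes". Simulation recognizes $H$ in time polynomial in $m$.

If $e\in A$, then $H$ is finite and (i) applies. Otherwise (iv) applies, and Assumption 1 holds because every policy is optimal.

Completeness follows from Theorem 1(c). ∎

## 6 Exact Computation on the Line

In the plane, the graph of $g_q$ carries information about infinitely many words. On the line, the noise bounds the number of boundary points of the relevant sets. We can then quantify over fixed points, without having to iterate to them.

*Proof of Theorem 4.* Let $D$ be the interior of $\{p>0\}$. It is a nonempty finite union of bounded open intervals, and it differs from $\{p>0\}$ by finitely many points. Compute a rational $\delta>0$ below the length of each of these intervals, and a rational $K$ with $X-D\subseteq[-K,K]$.

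For a Borel set $A\subseteq\mathbb R$, let $A'$ be the support of Lebesgue measure restricted to $A$. Then $P_z(A)>0$ if and only if $z+D$ meets $A'$. So $\mathrm{Pos}(A)=A'-D$, and each component of $\mathrm{Pos}(A)$ has length at least $\delta$.

Let $\mathcal I$ be the family of unions of at most $\lceil2K/\delta\rceil+1$ bounded intervals, possibly degenerate. For $A\subseteq X$, we have $\mathrm{Pos}(A)\subseteq[-K,K]$, and hence $\mathrm{Pos}(A)\in\mathcal I$. The set $Z^{\rm as}$ lies in $[-K,K]$ and is the complement of $\mathrm{Pos}(\mathbb R\setminus W^{\rm as})$. So $Z^{\rm as}\in\mathcal I$ as well. Propositions 3 and 4 give
$$s\in W^{\rm as}\iff\exists Z\in\mathcal I:\ s\in\mathrm{Pre}(Z)\ \text{ and }\ Z\cap\mathrm{Pos}(\mathbb R\setminus\mathcal A(Z))=\emptyset.\tag{8}$$

We express (8) in the first-order theory of the reals. A member of $\mathcal I$ is specified by a bounded number of real parameters. The operator $\mathrm{Pre}$ is first-order. So is $\mathrm{Pos}$ on semialgebraic sets, since $z\in\mathrm{Pos}(A)$ means that $A\cap(z+D)$ contains a nonempty open interval.

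It remains to define $\mathcal A(Z)$. Put
$$\Phi_Z(O)=\mathrm{Pos}\big((B\cap\mathrm{Pre}(Z))\cup\mathrm{Pre}(Z\cap O)\big).$$
By (4), the set $O_Z=\mathrm{Pos}(\mathcal A(Z))\in\mathcal I$ is a fixed point of $\Phi_Z$. Any Borel set $O$ with $\Phi_Z(O)\subseteq O$ contains every $\mathrm{Pos}(A_j)$, by induction, and so contains $O_Z$. Therefore
$$z\in O_Z\iff\forall O\in\mathcal I:\ \big(\Phi_Z(O)\subseteq O\Rightarrow z\in O\big).$$
This defines $O_Z$ from the parameters of $Z$, and (4) then defines $\mathcal A(Z)$. Tarski's effective quantifier elimination [19] turns (8) into a quantifier-free formula for $W^{\rm as}$. ∎

## 7 Future Work

Three questions remain. First, Theorem 4 computes $W^*$ only when $W^*=W^{\rm as}$, and we do not know whether membership in $W^*$ is decidable on the line. Second, our lower bounds use two quadratic commands and a disconnected working region, and it is not clear that either is necessary. Third, Corollary 2 assumes a stationary optimal policy, and we have not classified almost sure parity winning without that assumption.

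## Appendix

### A.1 Proof of Corollary 2

Let $V_{\rm par}$ be the optimal parity probability, attained by the stationary policy $\mathcal C$. For even $i$, put $Y_i=B_0\cup\dots\cup B_i$.

Build a Büchi system from a *free* copy of $X$ and one copy of each $Y_i$. The dynamics within each copy are the original ones. From the free copy, each input has further versions that send the successor to the copy of $Y_i$, from which there is no return. The target is the union, over even $i$, of the sets $B_i$ in the copies of $Y_i$. Placing the copies far apart and interpolating $f$ between them gives an effectively described system.

Winning paths of this system project to paths that satisfy the parity specification. Thus $V\le V_{\rm par}$ on the free copy.

In the original system, put $g_i(s)=\mathbb P_s^{\mathcal C}(\square Y_i\wedge\square\lozenge B_i)$. A free state with $g_i(s)=1$ belongs to $W^{\rm as}$: switch to the copy of $Y_i$ and keep following $\mathcal C$.

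Let $E_{i,j}$ be the event that the path stays in $Y_i$ from time $j$ on and visits $B_i$ infinitely often. Under $\mathcal C$, for $k\ge j$,
$$P_{z_k}g_i\ge\mathbb P_s^{\mathcal C}(E_{i,j}\mid s_0,\dots,s_k).$$
The right side tends to one a.s. on $E_{i,j}$. By Proposition 2, almost every path in $E_{i,j}$ visits $\{g_i=1\}$.

The parity event is the union of the $E_{i,j}$. Following $\mathcal C$ in the free copy therefore reaches $W^{\rm as}$ with probability at least $V_{\rm par}(s)$. So on that copy, both bounds in Proposition 6 equal $V_{\rm par}$, and $W^{\rm as}$ and $W^*$ both equal $\{V_{\rm par}=1\}$. The proof of Theorem 2 now applies to the outputs of Algorithm 1 on the free copy. ∎

### A.2 Proof of Proposition 7

Let $\Delta_i(c)\in\{-1,0,1\}$ be the effect of the letter $c$ on counter $i$. The state $q_0$ has the initial transitions of all the following components, so its value is the maximum of their values.

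The first component is a complete deterministic automaton for the words $1^mv$, where $m\ge1$ and $v$ is an accepting path in the control graph. Its initial state has no incoming transitions. Put $\chi=0$ on its initial and accepting states, and $\chi=1$ elsewhere. Give a transition from $q$ to $q'$ the weight $\chi(q')-\chi(q)$. A nonempty word then has weight $0$ if it has the required form, and weight $1$ otherwise.

For each counter $i$ there are two more components. One assigns the weight $-\Delta_i(c)$ to each letter $c$, and on any letter it may move to a sink whose loops have weight zero. The other assigns the weight $\Delta_i(c)$, and it may move to such a sink only on a zero branch for counter $i$.

All runs on a nonempty word have weight at most zero exactly when the word has the required form, no counter becomes negative, every zero branch is taken at zero, and all counters end at zero. These conditions say that the word is a history. In that case the first component attains the weight zero. ∎
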